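\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Counting the Atoms of Optimal Priors on Curved Exponential Families
of Any Dimension: a Lower Bound, and a Matching Upper Bound after a Small
Random Tilt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The prior that maximizes the information carried by $N$ observations is the
finite-sample counterpart of Jeffreys' prior. Abbott and Machta conjectured
that on a typical model of dimension $d$ it has of order $N^{2d/3}$ atoms.
We prove the lower bound for every compact real analytic curved exponential
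family lying in the interior of the natural parameter space, singular
families included. The proof shows that at a regular point, at Fisher
distance $\rho$ from the boundary and the singularities, the redundancy is
within $\exp[-(1-o(1))(3\pi\rho\sqrt N/2)^{2/3}]$ of its maximum. No upper
bound holds for all such families, because symmetry can make the support
infinite. We prove that if a random tilt of size $\exp(-N^{1/3})$ is added
to the objective, then almost surely, for large $N$, the number of atoms is
of order exactly $N^{2d/3}$. The upper bound for a typical family without a
tilt remains open.
\end{abstract}

\section{Introduction}

A sensory system or an experiment can resolve only finitely many of the
distributions in a model family. This observation underlies
Balasubramanian's account of Occam's razor (\cite{bala}). He tiled a
$d$-dimensional family with cells inside which $N$ observations cannot tell
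distributions apart, and gave each cell one point mass. There are of order
$N^{d/2}$ cells, and the resulting priors converge to Jeffreys' prior. Part
of his aim was to understand inference before this limit is reached.

There is a way to select a prior at finite $N$ without choosing cells or
error levels. One maximizes the mutual information between the parameter
and the data (\cite{bernardo}). The maximum $C_N$ is the minimax redundancy
of the family, and $e^{C_N}$ counts its distinguishable distributions.
Jeffreys' prior is asymptotically optimal in regular families
(\cite{clarke}), but the exact optimum is often discrete (\cite{smith}).
Mattingly and collaborators proposed it as a method of model selection, and
found numerically that it has many more atoms than there are cells
(\cite{mattingly}). Abbott and Machta gave a heuristic derivation of the law
$C_N\sim\frac34\ln K$ for the number $K$ of atoms, and conjectured that it
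is generic in every dimension (\cite{abbott}). This amounts to $K$ of order
$N^{2d/3}$.

For a Gaussian mean in an interval the question is now settled. After the
bounds of \cite{dytso,wang}, a lower bound of the conjectured order was
obtained in \cite{firdaus} and the exact asymptotics in \cite{fan,heat}.
Nearly optimal priors for that model are studied in \cite{barletta}. Taking
products gives the answer for a Gaussian mean in a box. Model selection,
however, concerns families that have several parameters and are curved or
singular. In several dimensions the results we know of describe the support
qualitatively (\cite{chan,eisen}) or use rotational symmetry
(\cite{shamai,dytso}). The only general bound we know of is
$K\ge e^{C_N}$, which has order $N^{d/2}$.

Our first result is the lower bound $K\ge cN^{2d/3}$ for compact real
analytic subfamilies of the interior of an exponential family. This class
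includes nonlinear regression with Gaussian noise on a fixed design, and
mixtures and hidden variable models on a finite alphabet with positive
probabilities. The bound is local and has an explicit constant, which is
exact for the Gaussian interval. It rests on an estimate of how fast the
influence of boundaries and singularities decays. This influence is smaller
than every power of $1/N$, so no term of the low-temperature expansion in
\cite{bala} detects it.

An upper bound needs an extra hypothesis, since for a Gaussian mean in a
disc the optimal prior lives on circles (\cite{shamai}). Our second result
is that a random linear term of size $\exp(-N^{1/3})$, added to the mutual
information, forces $K\le CN^{2d/3}$. The lower bound survives this tilt.
We therefore obtain the three-quarters law in every dimension for the tilted
problem, and its lower half for the original problem.

Several of the ideas have earlier sources. In the scalar Gaussian case,
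\cite{firdaus} passes from flatness of the optimal mixture to a count of
atoms, and \cite{fan} combines the value and derivative conditions at the
atoms in a localized Fourier identity. Section~\ref{sec:energy} uses the
same two conditions, together with exponential weights in the manner of
Agmon (\cite{agmon}). The upper bound is related to the use of convexity in
random field systems (\cite{aw}) and to counts of degrees of freedom in
constrained regression (\cite{meyer}).

\section{Optimal Priors on a Model Family}

\subsection{The Families and the Optimality Condition}

Let $h$ be a measure on $\R^k$ that is not carried by a hyperplane. Put
$\psi(\theta)=\ln\int e^{\theta\cdot x}h(dx)$, and let $\Omega$ be the
interior of the set where $\psi$ is finite. We observe $N$ independent
outcomes with density $e^{\theta\cdot x-\psi(\theta)}$. Their sum $S$ is
sufficient. Its law $P_\theta$ has density
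$p_\theta(s)=e^{\theta\cdot s-N\psi(\theta)}$ with respect to the
convolution power $h_N$.

Let $\Theta$ be a finite disjoint union of copies of $[0,1]^d$, with
$d\ge1$. Let $\Xi:\Theta\to\Omega$ be real analytic on a neighbourhood of
each cube, and of rank $d$ at some point. The \emph{model family} is
$A=\Xi(\Theta)$. These are the standing assumptions of the paper. The map
$\Xi$ need not be injective or an immersion. Every compact subanalytic set
of dimension $d$ is the analytic image of a compact analytic manifold of
dimension $d$ (\cite{bm}, Theorem~0.1), so redundant parameters and
polynomial constraints are also covered.

Let $A^\circ$ be the set of points near which $A$ is an embedded analytic
$d$-manifold without boundary. It is nonempty, by subanalytic
stratification (\cite{bm}). The Fisher metric $\psi''$ restricts to
$A^\circ$, and its volume element $dV$ is the unnormalized Jeffreys
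measure. Let $\rho(\theta)\in(0,\infty]$ be the supremum of the radii for
which the closed Fisher ball about $\theta$ in $A^\circ$ is compact. This is
the distance to the boundary or the singularities. Put
\begin{equation}
\kappa(\theta)=\left(\tfrac{3\pi}{2}\,\rho(\theta)\right)^{1/3}.
\end{equation}

For a prior $\pi$ write $P_\pi=\int P_\theta\,d\pi$ and
$I_N(\pi)=\int D(P_\theta\|P_\pi)\,d\pi$, where $D$ is relative entropy. A
prior is \emph{optimal} if it attains $C_N=\max I_N$. Let $K(\pi)$ be the
number of points, possibly infinite, in its support on $A$. For any two
priors,
\begin{equation}\label{eq:comp}
I_N(\pi')=\int D(P_\theta\|P_\pi)\,d\pi'-D(P_{\pi'}\|P_\pi).
\end{equation}
We use the standard optimality condition (\cite{kemperman,smith}), with a
linear term allowed. If $Z$ is continuous, then $I_N(\pi)+\int Z\,d\pi$ has
a maximizer. For every maximizer, $D(P_\theta\|P_\pi)+Z$ is at most the
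maximum value, with equality on the support.

\subsection{The Results}

\begin{theorem}\label{th:flat}
Let $\pi_N$ be optimal priors, let $\theta_0\in A^\circ$, and let
$0<\kappa<\kappa(\theta_0)$. On a neighbourhood of $\theta_0$ in $A$, for
all large $N$,
\[
0\le C_N-D(P_\theta\|P_{\pi_N})\le\exp(-\kappa^2N^{1/3}).
\]
\end{theorem}

\begin{theorem}\label{th:lower}
Let $0<T\le\infty$, and let $\pi'_N$ be priors on $A$ with
$I_N(\pi'_N)\ge C_N-\exp(-TN^{1/3})$. The case $T=\infty$ means that they
are optimal. For every relatively open set $O\subset A^\circ$,
\[
\liminf_{N\to\infty}\frac{\#(O\cap\supp\pi'_N)}{N^{2d/3}}
\ge\frac{B_d}{(4\pi)^d}\int_O\min\{\kappa(\theta),\sqrt T\}^d\,dV,
\]
where $B_d$ is the volume of the unit ball in $\R^d$. Moreover, for each
compact subset of $A^\circ$ there is a $C$ such that, for large $N$, all its
points lie within $CN^{-2/3}$ of the support.
\end{theorem}

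To define the tilt, let $e_j$ run through the real trigonometric basis of
period $3$ on each cube of $\Theta$ separately. Let $a_j=(1+f_j)^{-d-1}$,
where $f_j$ is the length of the frequency vector of $e_j$. Put
$Z=\sum_ja_jg_je_j$, with independent standard normal $g_j$. Since
$\sum a_j<\infty$, this function is almost surely continuous.

\begin{theorem}\label{th:upper}
Suppose that $L_N/\ln N\to\infty$ and $L_N/N\to0$. There is a constant $C$
such that almost surely, for all large $N$, every prior on $\Theta$ that
maximizes
\begin{equation}\label{eq:tilt}
I_N(\pi)+e^{-L_N}\int Z\,d\pi
\end{equation}
is supported on at most $C(NL_N)^{d/2}$ points.
\end{theorem}

\begin{corollary}\label{cor}
There are constants $c,C>0$ with the following properties. For large $N$,
every optimal prior has $K\ge c\,e^{4C_N/3}$. If $L_N=N^{1/3}$, then almost
surely, for large $N$, every maximizer of (\ref{eq:tilt}) has
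\[
c\,e^{4C_N/3}\le K\le C\,e^{4C_N/3}.
\]
If $N^{1/3}\le L_N\le N^{1/3+o(1)}$, the maximizers of (\ref{eq:tilt})
satisfy $C_N/\ln K\to3/4$ almost surely.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:first} below gives $e^{C_N}\asymp N^{d/2}$. A maximizer of
(\ref{eq:tilt}) has $I_N\ge C_N-2e^{-L_N}\|Z\|_\infty$. Apply
Theorem~\ref{th:lower} with $T=1/2$, and Theorem~\ref{th:upper}.
\end{proof}

\section{Asymptotic Analysis Beyond All Powers of $1/N$}

From now on $n=N^{1/3}$. The constants $c,C>0$ do not depend on $N$ and may
change from line to line. A quantity is \emph{negligible} if it is
$O(e^{-Ln})$ for every fixed $L$.

\subsection{The Razor and a Smooth Background}

For a measure $\mu$ on $A$ with mass between $N^{-C}$ and $N^C$, define
\[
M_\mu(s)=\int p_\theta(s)\,d\mu,\qquad
F_\mu(\theta)=E_\theta\ln\frac{M_\mu(S)}{p_\theta(S)}.
\]
The logarithm is at most $C(N+|S|)$ in absolute value. By Chernoff's bound,
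data for which $S/N$ is a fixed distance from its mean can thus be discarded
at a cost $O(e^{-cN})$. The same holds after differentiating in $\theta$.

Let $\psi^*$ be the Legendre transform of $\psi$. The relative entropy, for
one outcome, from the distribution with mean $m$ to the one indexed by
$\theta$ is $D(m\|\theta)=\psi^*(m)-\theta\cdot m+\psi(\theta)$. Hence
\[
M_\mu(Nm)=e^{N\psi^*(m)}R_\mu(m),\qquad
R_\mu(m)=\int e^{-ND(m\|\theta)}\,d\mu .
\]
The function $R_\mu$ is the razor of \cite{bala}, with $\mu$ in place of
Jeffreys' prior.

Fix $\theta_0\in A^\circ$. After tilting $h$ and changing the statistic
affinely, we may assume that $\theta_0=0$, $\nabla\psi(0)=0$ and
$\psi''(0)=I$. We may also assume that near $0$ the set $A$ is a graph
$\theta(t)=(t,\gamma(t))$ over $\R^d\subset\R^k$, with $\gamma(0)=0$ and
$\gamma'(0)=0$. On all of $A$, the letter $t$ denotes the first $d$
coordinates. The points $m(t)=\nabla\psi(\theta(t))$ form the \emph{mean
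surface}.

For $m$ near $0$, the function $D(m\|\cdot)$ has a unique, nondegenerate
minimum on $A$, at a point $\theta(\tau)$ with $\tau=\tau(m)$. Let
$\Delta(m)$ be the minimum value, and put $\Psi=\psi^*-\Delta$. These
functions extend holomorphically near $0$, and $\nabla\Psi=\theta(\tau)$.
The matrices $\Psi''(0)$ and $\Delta''(0)$ are the orthogonal projections
onto $\R^d$ and its complement. For real $m$ near $0$ and all $\theta\in A$,
\begin{equation}\label{eq:geom}
D(m\|\theta)-\Delta(m)\asymp|\theta-\theta(\tau)|^2,\qquad
|\nabla_\parallel\Delta(m)|\le C|m|\sqrt{\Delta(m)} .
\end{equation}
Here $\nabla_\parallel$ is the gradient in the first $d$ coordinates. To see
the second estimate, write $\nabla\Delta=\nabla\psi^*(m)-\nabla\psi^*(m(\tau))$.
The vector $m-m(\tau)$ has length comparable to $\sqrt\Delta$, and it is
orthogonal to the tangent space at $\theta(\tau)$.

We need three lemmas, which are proved in the Appendix. The first replaces
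the law of $S$, which may be discrete, by a density.

\begin{lemma}\label{lem:smooth}
There are holomorphic functions
$q_N=(N/2\pi)^{k/2}(\det\psi^{*\prime\prime})^{1/2}(1+O(N^{-1/2}))$ on a
fixed neighbourhood of $0$, real at real points, with the following
property. Let $Q$ be a small cube centred at $0$. Let $H$ be holomorphic on
a fixed neighbourhood of $Q$, with $|H(m)|\le\exp(o(N)+CN|\im m|^2)$. Then,
uniformly for $\nabla\psi(\theta)\in Q/2$,
\[
E_\theta[H(S/N);\,S/N\in Q]=\int_QH(m)e^{-ND(m\|\theta)}q_N(m)\,dm+O(e^{-cN}).
\]
Let $\mathfrak m$ be the image of $e^{N\psi^*(s/N)}h_N(ds)$ under $x=s/n$.
For a cube $J$ of fixed side centred at $x=n^2m$, uniformly for $m$ near
$0$,
\begin{equation}\label{eq:llt}
\mathfrak m(J)=(2\pi n)^{-k/2}\,|J|\,(1+O(|m|)+o(1)).
\end{equation}
\end{lemma}

The second corrects Jeffreys' measure so that its redundancy is locally
constant to high accuracy.

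\begin{lemma}\label{lem:back}
There are functions $b_N(t)$, holomorphic and $O(N^{-1/2})$ on a fixed
complex neighbourhood of $0$ and real for real $t$, with the following
property. If $w=(N/2\pi e)^{d/2}e^{b_N}dV$, restricted to a small fixed ball
about $t=0$, then $F_w$ and $\nabla_tF_w$ are negligible near $t=0$. Two
such choices of $b_N$ differ negligibly near $t=0$.
\end{lemma}

The third carries smallness away from the real domain.

\begin{lemma}\label{lem:prop}
Fix $\alpha\le\beta$ and $Y>0$, and let $x_0$ be a real point. Let $H$ be
holomorphic, with $|H|\le e^{\beta n}$, on the region
$|\re x-x_0|\le n^{3/2}$, $|\im x|\le Yn$. Suppose that its $L^1$, $L^2$ or
supremum norm on the real part of this region is at most $e^{\alpha n}$.
Then, uniformly for $|y|\le Y$,
\[
|H(x_0+iny)|\le\exp\left[n\left(\alpha+(\beta-\alpha)|y|/Y+o(1)\right)\right].
\]
\end{lemma}

Laplace's method, with the contour moved through $\tau(m)$, gives for
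complex $m$ near $0$
\begin{equation}\label{eq:Rw}
R_w(m)=e^{-N\Delta(m)}\mathcal A(m),\qquad
\mathcal A(m)=e^{-d/2}+O(|m|+N^{-1/2}),
\end{equation}
where $\mathcal A$ is holomorphic. Thus $M_w(Nm)=e^{N\Psi(m)}\mathcal A(m)$.

\subsection{First Bounds on the Optimal Prior}

Fix optimal priors $\pi_N$. Put $\mu=e^{C_N}\pi_N$ and
$F=F_\mu=C_N-D(P_\theta\|P_{\pi_N})$. The optimality condition says that
$F\ge0$ on $A$ and $F=0$ on $\supp\mu$. We compare $\mu$ with the background
through
\[
\nu=\mu-w,\qquad u=R_\mu/R_w-1,\qquad U=u\,e^{-N\Delta/2}.
\]

\begin{lemma}\label{lem:first}
We have $e^{C_N}\asymp N^{d/2}$, and $c\le1+u\le C$ for real $m$ near $0$.
If $u\to0$ uniformly on the mean surface near $0$, then $u\to0$ uniformly
for real $m$ near $0$.
\end{lemma}

\begin{proof}
Let $B$ be a ball of radius $N^{-1/2}$ that contains a support point
$\theta$. Restrict $\mu$ to $B$ and apply Jensen's inequality. This gives
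$0=F(\theta)\ge\ln\mu(B)-C$. Since $O(N^{d/2})$ such balls cover $A$, we get
$e^{C_N}\le CN^{d/2}$. By (\ref{eq:geom}) we also get
$R_\mu\le Ce^{-N\Delta}$ near $0$.

For $\theta\in A$ near $0$, with $m=S/N$ and $Q$ a small cube,
\[
0\le F(\theta)=E_\theta[ND(m\|\theta)+\ln R_\mu(m);\,m\in Q]+o(1).
\]
The first term has bounded expectation. Suppose that the ball of radius
$LN^{-1/2}$ about $\theta$ has mass at most $\epsilon$. Then
$R_\mu\le\epsilon+Ce^{-cL^2}$ with probability at least $1/2$. For a large
$L$ and a small $\epsilon$ this contradicts the display. So all such balls
have mass at least $\epsilon$. It follows that $R_\mu\ge ce^{-N\Delta}$ and
$e^{C_N}\ge cN^{d/2}$.

For the last claim take a convergent sequence $m_N$ near $0$, and rescale
$\mu$ and $w$ near $\theta_0$ by $t\mapsto\sqrt N(t-\tau(m_N))$. The
rescaled measures are uniformly bounded on unit balls. Since $u\to0$ on the
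mean surface, their subsequential vague limits have equal convolutions with
a fixed Gaussian. By the Fourier transform these limits are equal. Hence
$e^{N\Delta}R_\mu$ and $e^{N\Delta}R_w$ have the same limit at $m_N$.
\end{proof}

Since $|M_\mu(s+is')|\le M_\mu(s)$, equation (\ref{eq:Rw}) and the values of
$\Psi''(0)$ and $\Delta''(0)$ give, for small real $m$ and $y$,
\begin{equation}\label{eq:growth}
\begin{split}
|u(m+iy)|&\le N^Ce^{CN|y|^2},\\
|U(m+iy)|&\le N^Ce^{-N\Delta(m)/2}
\exp\left[N|y|^2\left(\tfrac12+C|m|+C|y|\right)\right].
\end{split}
\end{equation}
These bounds use only that $\mu$ has mass at most $N^C$.

Define the decay exponent
\[
\Lambda(\theta_0)=\liminf_{N\to\infty,\;m\to0}\;-\frac2n\ln|U(m)|\in[0,\infty],
\]
where $m$ is real. By the uniqueness in Lemma~\ref{lem:back}, it does not
depend on the local background. It is a lower semicontinuous function on
$A^\circ$.

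\subsection{A Weighted Energy Inequality}\label{sec:energy}

\begin{proposition}\label{prop}
The function $\Lambda$ is strictly positive. If a $C^2$ function $\varphi$
satisfies $\varphi\le\Lambda$ near $\theta_0$, with equality at $\theta_0$,
then $\sqrt{\Lambda(\theta_0)}\,|\nabla\varphi(\theta_0)|\ge\pi$ in the
Fisher metric.
\end{proposition}

\begin{proof}
Steps 1 to 3 apply to any $\Lambda_0\in[0,\infty)$ and $p\in\R^d$ such that
\[
\Lambda(\theta(t))\ge\Lambda_0+p\cdot t-C|t|^2\quad\text{near }t=0,
\]
and to any constants $\kappa>\sqrt{\Lambda_0}$ and $\lambda\ge0$. Choose
$\kappa_1\in(\sqrt{\Lambda_0},\kappa)$, then a small $\delta$, and then a
large $\Gamma$. Put $Q=[-\delta,\delta]^k$ and
\[
\varphi_0(t)=\Lambda_0+p\cdot t-\Gamma|t|^2,\qquad
\omega=e^{(n\varphi_0(\tau)-N\Delta)/2},\qquad v=\omega u .
\]
We regard functions of $m$ also as functions of $x=n^2m$. Fourier transforms
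and $L^2$ norms refer to $x$.

We have $\varphi_0\le\Lambda-|t|^2$, and $\Delta>0$ off the mean surface. By
the definition of $\Lambda$ and compactness, for each $\epsilon>0$,
\begin{equation}\label{eq:vsmall}
\sup_Q|v|\le e^{o(n)},\qquad
\sup_{m\in Q,\;|m|\ge\epsilon}|v|\le e^{-c(\epsilon)n}.
\end{equation}

\emph{Step 1. The function $v$ is nearly band limited.}
Let $\beta(m)$ be a smooth cutoff supported in $Q$ and equal to $1$ on
$Q/2$. For $y\in\R^k$ put $v_y(x)=\beta\,v(x+iny)$. Take $|y|=\kappa_1$.
Differentiating $e^{sny\cdot\xi}\hat v_{sy}(\xi)$ in $s$ gives
\[
\hat v_0(\xi)=e^{ny\cdot\xi}\hat v_y(\xi)
+\int_0^1e^{sny\cdot\xi}\hat r_s(\xi)\,ds,\qquad
r_s=in(y\cdot\nabla_x\beta)\,v(x+isny).
\]
Where $\nabla\beta\ne0$, either $|\tau|\ge c\delta$ or
$\Delta\ge c\delta^2$. So (\ref{eq:growth}) gives $\|r_s\|_2\le e^{-n}$ for
large $\Gamma$. It also gives
\[
\|v_y\|_2\le N^C\exp\left[\frac n2\left(\Lambda_0+\frac{|p|^2}{4\Gamma}
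+\kappa_1^2+C\delta\right)\right].
\]
Since $\Lambda_0<\kappa_1^2$, the $L^2$ norm of $\hat v_0$ on the half-space
$y\cdot\xi\le-\kappa_1^2$ is at most $e^{-cn}$. Finitely many such
half-spaces cover $\{|\xi|>\kappa\}$.

Let $\tilde v$ be the part of $v_0=\beta v$ with frequencies
$|\xi|\le\kappa$. It is entire and real on $\R^k$. It satisfies
$\|\beta v-\tilde v\|_2\le e^{-cn}$ and
$|\tilde v(x+z)|\le Ce^{\kappa|z|}\|\tilde v\|_2$. By Lemma~\ref{lem:prop},
for some $c_1\in(0,1)$,
\begin{equation}\label{eq:close}
|(v-\tilde v)(x+z)|\le e^{-c_1n+C|z|}
\qquad(m\in Q/4,\ z\in\C^k,\ |z|\le n).
\end{equation}
Define
\[
v^*(x)=e^{-c_1n/2}+\sup_{z\in\C^k}|\tilde v(x+z)|e^{-(\kappa+1)|z|}.
\]
This function changes by at most a constant factor on unit cubes. The
supremum in it has $L^2$ norm at most $C\|\tilde v\|_2$. This follows from
the mean value inequality on complex unit balls and the bound
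$\|\tilde v(\cdot+z)\|_2\le e^{\kappa|z|}\|\tilde v\|_2$.

\emph{Step 2. Weighting the prior translates the data.}
Let $\mathcal G$ be the set of $m\in Q/4$ with $N\Delta(m)\le C_1n$, where
$C_1$ will be fixed in Step 3. Put $\zeta=n(t-\tau)$ and, for a function $a$
on $A$,
\[
\mathcal L_m(a)=\frac1{R_w(m)}\int a\,e^{-ND(m\|\theta)}\,d\nu .
\]
For $z\in\C^d\subset\C^k$ there is the exact identity
\begin{equation}\label{eq:shift}
\mathcal L_m(e^{z\cdot\zeta})
=u(x+z)\,e^{-nz\cdot\tau}\,\frac{M_w(nx+nz)}{M_w(nx)} .
\end{equation}
Expand $\Psi$, $\Delta$ and $\varphi_0(\tau)$ about $m$, using
(\ref{eq:geom}), (\ref{eq:Rw}) and $\nabla_\parallel\Psi=\tau$. For
$m\in\mathcal G$ and $|z|\le n$ we obtain
\begin{equation}\label{eq:shift2}
\omega(x)\mathcal L_m(e^{z\cdot\zeta})
=v(x+z)\exp O\left(|m||z|+\frac{|z|+|z|^2}{n}\right).
\end{equation}
The modulus of this expression is at most $e^{C|z|}v^*(x)$. For a
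multi-index $\alpha$ with $|\alpha|\le n$, Cauchy's estimate with radii
$\alpha_i$ now gives
\begin{equation}\label{eq:mom}
\omega\,|\mathcal L_m(\zeta^\alpha)|\le C^{|\alpha|}v^*.
\end{equation}

Consider a function $a$ with $|a|\le e^{Cn}$ on $A$. Put
$r=n|\theta-\theta(\tau)|\ge|\zeta|$. Suppose that for $r\le R$ it equals a
function of $\zeta$ that is holomorphic, and bounded by some
$\epsilon=O(1)$, on the polydisc of radius $2R$. We claim that if $R$ is a
large enough constant, then
\begin{equation}\label{eq:calc}
\omega\,|\mathcal L_m(a)|\le C\epsilon v^*+e^{-n}.
\end{equation}
The Taylor coefficients of $a$ are at most $\epsilon(2R)^{-|\alpha|}$. By
(\ref{eq:mom}), its Taylor polynomial of degree $\lfloor n\rfloor$
contributes at most $C\epsilon v^*$. The remainder is bounded on all of $A$
by $N^C(r/R)^{\lfloor n\rfloor}+e^{Cn}1_{\{r>R\}}$. By (\ref{eq:geom}), any
function $f$ satisfies $|\mathcal L_m(f)|\le N^C\sup_A|f|e^{-cnr^2}$. As
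$\omega\le e^{Cn}$, the remainder contributes at most
$e^{Cn}((C/R)^{\lfloor n\rfloor}+e^{-cnR^2})$. This proves (\ref{eq:calc}).

\emph{Step 3. The conditions on the support.}
Let $\eta(t)$ be $e^{n\varphi_0(t)}$ times a fixed smooth cutoff with values
in $[0,1]$. The cutoff equals $1$ near $\tau(Q)$ and is supported where
Lemma~\ref{lem:back} applies. Set $\eta=0$ on the rest of $A$. We may assume
that $\varphi_0\le-1$ for $|t|\ge\delta/10$. In the coordinates $t$, define
\[
\mathcal Tf=\eta f+\frac\lambda N\operatorname{div}(f\nabla\eta).
\]
A support point in $A^\circ$ is an interior minimum of $F$, so both $F$ and
$\nabla F$ vanish there. Thus $\int\mathcal TF\,d\mu=0$. Let $w(t)$ be the
density of $w$, whose logarithmic gradient is bounded. Since $F\ge0$,
integration by parts gives
\[
\int\mathcal TF\,dw
=\int F\left(\eta-\frac\lambda N\nabla\eta\cdot\nabla\ln w\right)dw\ge-e^{-cn}.
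\]
Therefore
\begin{equation}\label{eq:Eup}
\mathcal E:=\int\mathcal TF\,d\nu\le e^{-cn}.
\end{equation}

We now compute $\mathcal E$ in a second way. Write
$F=F_w+E_\theta\,g(S)$ with $g=\ln(M_\mu/M_w)$, so that $g=\ln(1+u)$ on $Q$.
The contribution of $F_w$ is negligible. Data with $m\notin Q/4$ contribute
$O(e^{-cn})$, because they have probability $O(e^{-cN})$ when
$|t|\le\delta/10$, and the weight is exponentially small otherwise. For
$m\in Q/4$ put
\[
a_m=e^{-n\varphi_0(\tau)}\left[\eta+\frac\lambda N\nabla^2\eta
-\lambda\nabla\eta\cdot\nabla_tD(m\|\theta(t))\right].
\]
After exchanging the integrals, the integrand with respect to $\mathfrak m$
is $g\,\omega^2\mathcal L_m(a_m)\mathcal A$. We have $|a_m|\le e^{Cn}$, so
the integrand and $v$ are both bounded by $e^{Cn-N\Delta/2}$. Fix $C_1$ so
that both are at most $e^{-n}$ outside $\mathcal G$. Then
\begin{equation}\label{eq:E}
\mathcal E=\int_{\mathcal G}\frac gu\;v\;\omega\mathcal L_m(a_m)\,
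\mathcal A\,d\mathfrak m+O(e^{-cn}).
\end{equation}
Here $c\le g/u\le C$ by Lemma~\ref{lem:first}, with $g/u=1$ where $u=0$.

The functions $a_m$ are holomorphic and uniformly bounded on each bounded
set of $\zeta\in\C^d$. As $N\to\infty$ and $m\to0$ they converge there to
\[
a_*(\zeta)=e^{p\cdot\zeta}(1-\lambda\,p\cdot\zeta).
\]
Apply (\ref{eq:calc}) to $a_m-a_*$. To evaluate $\mathcal L_m(a_*)$, apply
$1-\lambda\,p\cdot\nabla_z$ to (\ref{eq:shift2}) at $z=p$. On $\mathcal G$
this gives
\begin{equation}\label{eq:symbol}
\begin{gathered}
|\omega\mathcal L_m(a_m)-Y(x)|\le\epsilon(m,N)\,v^*(x),\\
Y(x)=\tilde v(x+p)-\lambda\,p\cdot\nabla\tilde v(x+p),
\end{gathered}
\end{equation}
where $\epsilon(m,N)$ is bounded and tends to $0$ as $m\to0$ and
$N\to\infty$. In particular,
\begin{equation}\label{eq:Ecrude}
|\mathcal E|\le e^{o(n)}.
\end{equation}

\emph{Step 4. Positivity.}
Suppose that the proposition fails at $\theta_0$, and put
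$\Lambda_0=\Lambda(\theta_0)$. If $\Lambda_0=0$, take $p=0$. Otherwise take
$p=\nabla\varphi(\theta_0)$. In both cases we can choose
$\kappa>\sqrt{\Lambda_0}$ with $\kappa|p|<\pi$. We can then choose $\lambda$
so large that
\begin{equation}\label{eq:pos}
\cos s+\lambda s\sin s\ge c_0>0\qquad\text{for }|s|\le\kappa|p| .
\end{equation}

By the definition of $\Lambda_0$, along a subsequence $|v|\ge e^{-o(n)}$ at
points $m\to0$. By (\ref{eq:close}), $\|\tilde v\|_2\ge e^{-o(n)}$ along
this subsequence. All exponentially small errors are then
$o(n^{-k/2}\|\tilde v\|_2^2)$.

In (\ref{eq:E}) replace $v$ by $\tilde v$ and use (\ref{eq:symbol}). By
(\ref{eq:vsmall}) and the choice of $C_1$, the region of integration can be
replaced by $\{|m|\le\epsilon\}$. By (\ref{eq:llt}), the integral of
$(v^*)^2$ against $\mathfrak m$ over this region is
$O(n^{-k/2}\|\tilde v\|_2^2)$. The gradient of $\tilde vY$ is $O((v^*)^2)$.
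So (\ref{eq:llt}), applied to cubes of side $\epsilon$ in $x$, lets us
replace $\mathfrak m$ by $(2\pi n)^{-k/2}dx$ in the integral of
$\tilde vY$. That integral can then be extended to $\R^k$. We let
$N\to\infty$ first and $\epsilon\to0$ afterwards.

If $\Lambda_0=0$, then $Y=\tilde v$ and $g/u\ge c$. We obtain
$\mathcal E\ge cn^{-k/2}\|\tilde v\|_2^2$.

If $\Lambda_0>0$, then $u=U\to0$ on the mean surface near $0$. By
Lemma~\ref{lem:first}, $g/u\to1$ uniformly near $m=0$. Hence
\[
\mathcal E=e^{-d/2}(2\pi n)^{-k/2}
\left(\int\tilde vY\,dx+o(\|\tilde v\|_2^2)\right).
\]
The map $\tilde v\mapsto Y$ has Fourier multiplier
$e^{ip\cdot\xi}(1-i\lambda\,p\cdot\xi)$. Its real part is the left side of
(\ref{eq:pos}) with $s=p\cdot\xi$. By Plancherel's theorem,
$\int\tilde vY\,dx\ge c_0\|\tilde v\|_2^2$.

In both cases $\mathcal E\ge e^{-o(n)}$ along the subsequence. This
contradicts (\ref{eq:Eup}).
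\end{proof}

\subsection{Decay Away from the Boundary and the Singularities}

We deduce that
\begin{equation}\label{eq:eik}
\Lambda(\theta)\ge\kappa(\theta)^2\qquad(\theta\in A^\circ).
\end{equation}
Put $W=\Lambda^{3/2}>0$. By Proposition~\ref{prop}, a smooth function that
touches $W$ from below has gradient at least $3\pi/2$ at the point of
contact. Suppose that $W(\theta_1)<ar$, with $a<3\pi/2$ and
$r<\rho(\theta_1)$. On the compact ball of radius $r$ about $\theta_1$,
mollify the distance from $\theta_1$. This gives a smooth $f$ that is within
$\epsilon$ of the distance and has $|\nabla f|\le1+\epsilon$. For small
$\epsilon$, the lower semicontinuous function $W+af$ attains its minimum in
the open ball. There a constant minus $af$ touches $W$ from below, with
gradient less than $3\pi/2$. This contradiction proves (\ref{eq:eik}).

\begin{proof}[Proof of Theorem~\ref{th:flat}]
Choose $\Lambda_0$ with $\kappa^2<\Lambda_0<\Lambda(\theta_0)$, and carry
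out Steps 1 to 3 with $p=0$, $\lambda=0$ and any band limit above
$\sqrt{\Lambda_0}$. Then $\mathcal E=-\int\eta F\,dw$. By
(\ref{eq:Ecrude}),
\[
\int_{|t|\le\epsilon}F\,dt\le\exp[-n(\Lambda_0-\Gamma\epsilon^2-o(1))].
\]
The function $F(\theta(t))$ is holomorphic, and its definition gives
$|F|\le N^Ce^{CN|\im t|^2}$. Take $\epsilon$ small, and apply
Lemma~\ref{lem:prop} in the variable $n^2t$ with $y=0$.
\end{proof}

\subsection{Meaning of the Exponent}

The following picture is not used in the proofs. Measure length in units of
$N^{-1/2}$. An array of atoms with wave number $q$ leaves a ripple of size
$e^{-q^2}$ in the redundancy. Multiplying the prior by an exponential weight
of rate $s$ translates the data by $s$. The energy inequality remains useful
until this translation reaches half a wavelength, that is, until $sq=\pi$.
So the ripple decays at rate at least $\pi/q$. Integrating $(q^2)'=\pi/q$
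gives $q^3=\frac{3\pi}2\rho\sqrt N$. Each of the $N^{d/2}$ cells of
indistinguishable distributions must then contain at least of order
$q^d\asymp N^{d/6}$ atoms.

\section{Counting the Atoms}

We now prove Theorem~\ref{th:lower}. Fix $\theta_0\in A^\circ$ and numbers
$0<\kappa'<\kappa<\min\{\kappa(\theta_0),\sqrt T\}$. Put
$\mu'=e^{C_N}\pi'_N$, and define $u'$, $U'$ and $\mathcal L'_m$ from $\mu'$
as before. We first show that, for large $N$,
\begin{equation}\label{eq:Uprime}
|U'(m)|\le e^{-n\kappa^2/2}\qquad\text{for real $m$ near $0$.}
\end{equation}

For $U$ this follows from (\ref{eq:eik}), with a larger constant in place of
$\kappa$. By (\ref{eq:comp}), $D(P_{\pi'_N}\|P_{\pi_N})\le e^{-Tn}$. Relative
entropy dominates squared Hellinger distance, and $1+u$ and $1+u'$ are at
most $N^C$ on a small cube $Q$. Therefore
\[
\int E_\theta[(u'-u)^2;\,S/N\in Q]\,dw\le N^Ce^{-Tn}.
\]
Restrict $w$ to a smaller ball, and apply Lemma~\ref{lem:smooth} with
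$H=(u'-u)^2$, as (\ref{eq:growth}) allows. On a fixed neighbourhood of $0$
we get $\int(U'-U)^2dm\le N^Ce^{-Tn}+e^{-cN}$. Lemma~\ref{lem:prop} turns
this into a pointwise bound, and (\ref{eq:Uprime}) follows.

Take $m=m(t_1)$ on the mean surface, with $|t_1|$ small, and take
$\xi\in\R^d$ with $|\xi|\le\kappa'$. Apply Lemma~\ref{lem:prop} with
$Y=\kappa$, using (\ref{eq:growth}) and (\ref{eq:Uprime}). It gives
\[
|U'(x+in\xi)|\le\exp\left[n\left(-\tfrac12\kappa^2+\kappa|\xi|+\epsilon\right)\right],
\]
where $\epsilon$ can be made as small as we like by shrinking the range of
$t_1$. The same bound, with another such $\epsilon$, holds for $u'$, because
$\Delta(m)=0$ and $\Delta''(0)$ vanishes on $\R^d$. In (\ref{eq:shift}) with
$z=in\xi$, the ratio of the values of $M_w$ has modulus at most
$\exp[n(-|\xi|^2/2+\epsilon)]$. Hence
\[
|\mathcal L'_m(e^{in^2\xi\cdot(t-t_1)})|
\le\exp\left[-n\left(\tfrac12(\kappa-|\xi|)^2-2\epsilon\right)\right]\le e^{-cn}.
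\]

Let $G$ be an integrable function on $\R^d$ whose Fourier transform is
supported in $\{|\xi|\le\kappa'\}$. Integrating over $\xi$ lets us replace
$\mu'$ by $w$ in the next integral. Dominated convergence then gives,
uniformly for small $t_1$,
\begin{equation}\label{eq:quad}
\int G(n^2(t-t_1))\,e^{-ND(m(t_1)\|\theta)}\,d\mu'
=n^{-2d}w(t_1)\left(\int G+o(1)\right).
\end{equation}

First let $G$ be the square of the Fourier transform of the uniform
probability measure on the ball of radius $\kappa'/2$. This is the usual
test function for bounding the weights of a quadrature rule. We have
$G\ge0$, $G(0)=1$ and $\int G=(4\pi/\kappa')^d/B_d$. By (\ref{eq:quad}),
every atom near $\theta_0$ satisfies
\[
\mu'\{\theta(t_1)\}\le(1+o(1))\,n^{-2d}\,w(t_1)\,\frac{(4\pi/\kappa')^d}{B_d}.
\]
Let $B$ be a small ball about $\theta_0$, and let $B'$ be a slightly smaller
one. Integrate (\ref{eq:quad}) over $\theta(t_1)\in B'$. Points $\theta$
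outside $B$ contribute $O(e^{-cN})$, so $\mu'(B)\ge(1-o(1))w(B')$. Dividing
this mass by the largest mass of an atom gives
\[
\liminf n^{-2d}\,\#(B\cap\supp\mu')
\ge(1-\epsilon)\,B_d\left(\frac{\kappa'}{4\pi}\right)^dV(B)
\]
for all sufficiently small $B$. By Vitali's covering theorem, disjoint balls
of this kind exhaust $O$ up to a null set. Summing over them proves the
counting bound.

Next let $G(y)=(1-|y|^2/r^2)G_1(y)^2$. Here $G_1$ is a nonzero real Schwartz
function with frequencies $|\xi|\le\kappa'/2$, and $r$ is so large that
$\int G>0$. The part of $A$ outside the coordinate patch contributes
$O(e^{-cN})$ to (\ref{eq:quad}), and $G\le0$ for $|y|\ge r$. So the patch
contains a support point with $|t-t_1|<rn^{-2}$. Compactness gives the last
claim of Theorem~\ref{th:lower}. \qed

\section{The Effect of Weak Disorder}

We now prove Theorem~\ref{th:upper}. If a small cell contains too many
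support points, mass can be moved among them at almost no cost in
information. The maximum of (\ref{eq:tilt}) then has a large second
derivative with respect to the tilt. Convexity makes this unlikely.

Write $L=L_N$, $\epsilon=e^{-L}$ and $\ell=\sqrt{L/N}$. Let $\Phi(g)$ be the
maximum of (\ref{eq:tilt}). As a function of $g_j$ alone it is convex, with
Lipschitz constant $C\epsilon a_j$. Its second derivative $\Phi_{jj}\ge0$
exists almost everywhere, and its integral over the line is at most
$C\epsilon a_j$. The normal density is bounded, so
\[
E\sum_j\Phi_{jj}\le C\epsilon .
\]
Since $\sum_Ne^{-L_N}<\infty$, the Borel--Cantelli lemma shows that almost
surely, for all large $N$,
\begin{equation}\label{eq:good}
\sum_j\Phi_{jj}<\tfrac12\qquad\text{and}\qquad\epsilon\|Z\|_\infty\le1 .
\end{equation}
Assume (\ref{eq:good}), and let $\pi$ be any maximizer.

We begin with a lower bound on its local mass. For each $\theta\in A$ the
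optimality condition gives $D(P_\theta\|P_\pi)\le C_N+2\le C\ln N$. The event
$|S/N-\nabla\psi(\theta)|\le c\ell$ has $P_\theta$-probability at least
$1/2$, so its $P_\pi$-probability is at least $N^{-C}$. If $c$ is small, its
$P_{\theta'}$-probability is $O(e^{-c'L})$ whenever $|\theta'-\theta|>\ell$.
Hence $\pi$ gives mass at least $N^{-C}$ to the distributions within $\ell$
of $\theta$.

Let $\mathcal H=L^2(h_N/M_\pi)$. For complex $\vartheta$ within $C\ell$ of
$\theta$, the convexity of $1/x$ now gives
\begin{equation}\label{eq:Hnorm}
\|p_\vartheta\|_{\mathcal H}^2\le N^C\sup_{|\theta'-\theta|\le\ell}
e^{N[\psi(2\re\vartheta-\theta')+\psi(\theta')-2\re\psi(\vartheta)]}\le e^{CL}.
\end{equation}

Cover $\Theta$ by $O(\ell^{-d})$ cubes of side at most $\ell$. Let
$J=\lceil C_2L\rceil$, with $C_2$ chosen below. Suppose that one cube, with
centre $y_0$, contains more than $(J+1)^d$ support points. Take linear
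combinations of the restrictions of $\pi$ to small disjoint neighbourhoods
of these points. This produces a signed measure $\sigma\ne0$ with three
properties. It has a bounded density with respect to $\pi$. It is supported
in $|y-y_0|_\infty\le\ell$. It annihilates all polynomials of degree at most
$J$, including the constants. Put
\[
\|\sigma\|_*^2=\sum_ja_j^2\left(\int e_j\,d\sigma\right)^2>0 .
\]

For a periodic function $f$ with values in $\mathcal H$, the Cauchy--Schwarz
inequality for its Fourier series gives
$\|\int f\,d\sigma\|_{\mathcal H}\le C\|f\|_{C^{d+1}}\|\sigma\|_*$. By
(\ref{eq:Hnorm}), the map $y\mapsto p_{\Xi(y)}\in\mathcal H$ is holomorphic
and bounded by $e^{CL}$ on the polydisc of radius $10\ell$ about $y_0$.
Subtract its Taylor polynomial of degree $J$. Multiply the remainder by a
cutoff that equals $1$ for $|y-y_0|_\infty\le\ell$ and vanishes beyond
$2\ell$. The product has $C^{d+1}$ norm at most $N^Ce^{CL}2^{-J}$. For a
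suitable constant $C_2$ it follows that
\[
\int\frac{M_\sigma^2}{M_\pi}\,dh_N\le\epsilon^2\|\sigma\|_*^2=:X .
\]

For small $s$ the measures $\pi\pm s\sigma$ are priors. Relative entropy is
at most the $\chi^2$ divergence, so $D(P_{\pi\pm s\sigma}\|P_\pi)\le s^2X$.
Use these priors as competitors when $g_j$ is changed to $g_j\pm x$. By
(\ref{eq:comp}) the linear terms cancel, and
\[
\Phi(g_j+x)+\Phi(g_j-x)-2\Phi(g_j)\ge2xs\,\epsilon a_j\int e_j\,d\sigma-2s^2X .
\]
Take $s=x\epsilon a_j\int e_j\,d\sigma/(2X)$, divide by $x^2$, and let
$x\to0$. Summing over $j$ gives
\[
\sum_j\Phi_{jj}\ge\frac{\epsilon^2\|\sigma\|_*^2}{2X}=\frac12 ,
\]
which contradicts (\ref{eq:good}). So every cube contains at most $(J+1)^d$
support points. The total is $O(\ell^{-d}L^d)=O((NL)^{d/2})$. \qed

\section{Sharpness and Some Open Questions}

For a Gaussian mean in an interval of Fisher length $V$, the right side of
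Theorem~\ref{th:lower} with $T=\infty$ and $O=A^\circ$ is
\[
\frac3{4\pi}\left(\frac{3\pi}2\right)^{1/3}\left(\frac V2\right)^{4/3}.
\]
This agrees with the exact asymptotics of \cite{fan,heat}, so the constant
$3\pi/2$ in that theorem cannot be increased. For a Gaussian mean in a box
the product of the scalar optima is optimal. The exponent $2d/3$ is
therefore attained without a tilt in every dimension.

The boundary matters even to the order of growth. If $A$ is a compact
analytic manifold without boundary, then $\rho=\infty$, and
Theorem~\ref{th:lower} gives $K/N^{2d/3}\to\infty$ for the optimal priors.
So $K$ cannot be proportional to $N^{2d/3}$ for any such family, whether or
not it is symmetric.

The main question left open is the upper bound without a tilt, for a typical
family with boundary in dimension $d\ge2$. Theorem~\ref{th:upper} does not
answer it, because its bound deteriorates as the tilt is made smaller. A
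natural first step would be a lower bound on the ripple to match
Theorem~\ref{th:flat}. We also do not know the best constant in
Theorem~\ref{th:lower} for $d\ge2$.

Our proofs use a finite-dimensional sufficient statistic and keep the family
away from the edge of the natural parameter space. They do not cover
mixtures of Gaussian densities, or the multinomial family on its whole
simplex.

\section{Conclusion}

A model family of dimension $d$ contains of order $N^{d/2}$ distributions
that $N$ observations can distinguish. For compact analytic curved
exponential families inside the natural parameter space, we have shown that
the prior which extracts the most information needs at least a constant
times the four-thirds power of this number of support points. The reason is
that its redundancy must be exponentially flat away from boundaries and
singularities. After a random tilt of size $\exp(-N^{1/3})$ the same power
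is also an upper bound, and the three-quarters law holds in every dimension.

\appendix
\section{Proofs of the Three Analytic Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Let $\chi$ be the indicator of $\frac34Q$ convolved with a Gaussian of
covariance $I/N$. It is entire, and $|\chi(m+iy)|\le e^{N|y|^2/2}\chi(m)$.
Let $\beta$ be a smooth cutoff supported in $Q$ and equal to $1$ on
$\frac78Q$, and put $G=\beta\chi H$. On $\frac58Q$ we have $G=H+O(e^{-cN})$.
Outside this cube, both the probability and the proposed density are
exponentially small. So it suffices to prove the formula for $G$.

Fix a small $\epsilon_0$, and let $|\xi|_\infty\ge\epsilon_0$. In
$\hat G(N\xi)$ integrate by parts $k+1$ times in the coordinate where
$|\xi_j|$ is largest. The region outside $\frac78Q$ contributes an
exponentially small amount, because of $\chi$. Inside $\frac78Q$, move that
coordinate a small fixed distance $y$ into the complex plane, in the
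direction in which $e^{-iN\xi\cdot m}$ decays. This gains a factor
$\exp(-N\epsilon_0y+CNy^2+o(N))$, and the sides of the contour are again
exponentially small. Thus $|\hat G(N\xi)|\le e^{-cN}|\xi|^{-k-1}$. By Fourier
inversion, up to $O(e^{-cN})$,
\[
E_\theta G(S/N)=\int G(m)\left(\frac N{2\pi}\right)^k
\int_{|\xi|_\infty\le\epsilon_0}
e^{N[\psi(\theta+i\xi)-\psi(\theta)-i\xi\cdot m]}\,d\xi\,dm .
\]

In the inner integral, move the real part $\vartheta$ of the argument along
the segment from $\theta$ to $\vartheta_m=\nabla\psi^*(m)$. By convexity,
$\psi(\vartheta)-\psi(\theta)-(\vartheta-\theta)\cdot m\le0$ on this segment.
On the lateral boundary the real part of the exponent is therefore at most
$-cN\epsilon_0^2$. The inner integral with its prefactor becomes
$e^{-ND(m\|\theta)}q_N(m)+O(e^{-cN})$, where
\[
q_N(m)=\left(\frac N{2\pi}\right)^k\int_{|\xi|_\infty\le\epsilon_0}
e^{N[\psi(\vartheta_m+i\xi)-\psi(\vartheta_m)-i\xi\cdot m]}\,d\xi .
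\]
This function is holomorphic near $0$, and Laplace's method gives its stated
form.

For (\ref{eq:llt}), take any sequence $m_0$ near $0$ and put
$\theta=\nabla\psi^*(m_0)$. Let $H(m)=f(n^2(m-m_0))$, where $f$ is integrable
and $\hat f$ has compact support. Then $|H|\le e^{o(N)}$, and the formula
gives
\[
E_\theta f(S/n-n^2m_0)=n^{-2k}q_N(m_0)\left(\int f+o(1)\right).
\]
Apply this to $f=f_0e^{i\xi\cdot x}$, with $f_0$ a fixed positive function of
the same class. By L\'evy's continuity theorem, the law of $S/n-n^2m_0$,
divided by $n^{-2k}q_N(m_0)$, converges vaguely to Lebesgue measure. The law
of $S/n$ is $e^{-ND(m\|\theta)}\mathfrak m$, and $ND(m\|\theta)\to0$ for
bounded $x-n^2m_0$. This proves (\ref{eq:llt}).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:back}]
Put $\ell=(\ln n)^{1/4}/n$, so that $e^{-cN\ell^2}$ is negligible. Write
$dV=j(t)\,dt$. With integration over real $z$ and $y$, define
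\begin{align*}
(\mathcal Qa)(m)&=\left(\frac N{2\pi}\right)^{d/2}\int_{|z|\le\ell}
(aj)(\tau+z)\,e^{-N[D(m\|\theta(\tau+z))-\Delta(m)]}\,dz,\\
(\mathcal PH)(t)&=\int_{|y|\le\ell}(Hq_N)(m(t)+y)\,
e^{-ND(m(t)+y\|\theta(t))}\,dy .
\end{align*}
Both formulas make sense for complex $m$ and $t$ near $0$, and they preserve
holomorphy. The real parts of the exponents are at most $-N|z|^2/4$ and
$-N|y|^2/4$. Laplace's method gives $\mathcal P1=1+O(N^{-1/2})$. It also
shows that $\mathcal Q1$ is within $O(N^{-1/2})$ of a fixed holomorphic
function that equals $1$ on the mean surface.

Let $b$ be holomorphic and small on a fixed polydisc, and real for real $t$.
By Lemma~\ref{lem:smooth}, the corresponding $F_w(\theta(t))$ differs
negligibly, for real $t$ near $0$, from
\[
\mathcal F(b)(t)=\mathcal P[\ln\mathcal Qe^b](t)
+\mathcal P[ND(\cdot\|\theta(t))-N\Delta](t)-d/2 .
\]
The Gaussian approximation to the middle term is $k/2-(k-d)/2=d/2$. This
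holds for real $t$, and hence for complex $t$. So
$\mathcal F(0)=O(N^{-1/2})$.

The derivative of $\mathcal F$ in the direction $a$ is
$\mathcal P[\mathcal Q(ae^b)/\mathcal Qe^b]$. It integrates $a$ against a
complex measure on points within $C\ell$ of $t$. This measure has mass
$1+O(N^{-1/2})$, and its first absolute moment about $t$ is $O(N^{-1/2})$.
Let $\|\cdot\|_r$ be the supremum on the polydisc of radius $r$. Cauchy's
estimate gives, for small $b$ and $b'$ and large $N$,
\begin{equation}\label{eq:contr}
\|\mathcal F(b)-\mathcal F(b')-(b-b')\|_{r-C\ell}
\le\frac{C}{\ell\sqrt N}\|b-b'\|_r\le n^{-1/2}\|b-b'\|_r .
\end{equation}

Start from $b=0$ and iterate $b\mapsto b-\mathcal F(b)$. Each step multiplies
the residual by at most $n^{-1/2}$ and reduces the radius by $C\ell$. After
$\lfloor c/\ell\rfloor$ steps, half of the radius remains and
$b=O(N^{-1/2})$. The residual is then at most $\exp[-cn(\ln n)^{3/4}]$, so
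$F_w$ is negligible near $0$. Its second derivatives are at most $N^C$, so
its gradient is negligible by interpolation.

Let $b'$ be another solution. Then $\mathcal F(b')$ is bounded, holomorphic,
and negligible at real points. By the two-constants theorem it is negligible
on a smaller fixed polydisc. Iterating (\ref{eq:contr})
$\lfloor c/\ell\rfloor$ times shows that $b-b'$ is negligible.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prop}]
Suppose first that the supremum is bounded. Restrict $H$ to the complex line
through $x_0$ in the direction $y$, and consider the rectangle of height
$Yn$ over its real segment. Seen from $x_0+iny$, the top has harmonic
measure at most $|y|/Y$. The vertical sides have harmonic measure $o(1)$,
since the length is much greater than the height. Subharmonicity of
$\ln|H|$ gives the result.

Suppose next that the $L^1$ norm is bounded. Integrate $H$ once in each
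coordinate, starting from $x_0$. The primitive is at most $e^{\alpha n}$ at
real points, and at most $e^{\beta n+o(n)}$ throughout. By the first case it
is at most $e^{\alpha n+o(n)}$ where $|\re x-x_0|\le n^{3/2}/2$ and
$|\im x|\le1$. Cauchy's estimate gives the same bound for $H$ on a slightly
smaller real ball, and the first case applies again. The $L^2$ case reduces
to the $L^1$ case, because the volume is polynomial in $n$.
\end{proof}

\end{document}
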